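\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\EXP}{\mathbb{E}}
\newcommand{\PROB}{\mathbb{P}}
\newcommand{\wh}{\widehat}

\title{A short proof of the reconstruction theorems\\ for random recursive trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random bit spreads from the root of a uniform random recursive tree and is flipped on each edge with probability $q$. The task is to recover it from the unlabeled tree and the bits at all vertices, or only at the leaves. Addario-Berry, Devroye, Lugosi, and Velona bounded the optimal probability of error by a multiple of $q$ and found all $q$ for which it stays away from $1/2$. We give a short, self-contained proof of both theorems, with better bounds. The symmetry of the first two vertices shows that the bit of the centroid is wrong with probability at most $q-q^2/2$, which is below $1/2$ for every $q<1$. When only the leaves are visible, a small branch at the centroid supplies a noisy copy of that bit. Only first moments are used.
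\end{abstract}

\section{Introduction}

\subsection{The broadcasting problem}

Let $n\ge1$ and $N=n+1$. The \emph{uniform random recursive tree} $T_n$ has vertices $0,1,\dots,n$ and root $0$. Each vertex $i\ge1$ independently picks its parent $p_i$ uniformly from $\{0,\dots,i-1\}$. The root receives a uniform bit $B_0\in\{-1,1\}$, and $B_i=B_{p_i}Z_i$ for $i\ge1$. Here the \emph{flips} $Z_i\in\{-1,1\}$ satisfy $\PROB\{Z_i=-1\}=q$ and are independent of each other, of $B_0$, and of the tree.

In the \emph{root-bit reconstruction problem}, an estimator $\wh b$ of $B_0$ sees the tree and all the bits, but neither the labels nor the position of the root. In \emph{reconstruction from leaf bits}, it sees the same tree but only the bits at vertices of degree one. In either problem, put
\[
R^*(n,q)=\inf_{\wh b}\PROB\{\wh b\ne B_0\},\qquad R^*(q)=\limsup_{n\to\infty}R^*(n,q).
\]
Estimators may use independent randomness. This does not change the infimum, since the risk of a randomized estimator is an average of risks of deterministic ones. All ties are broken uniformly at random.

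Write $\theta=1-2q=\EXP Z_1$ and let $d$ denote graph distance. If a vertex $v$ is selected without looking at the bits, then $B_0B_v$ is a product of $d(0,v)$ independent flips. Hence, with the convention $0^0=1$,
\begin{equation}\label{eq:corr}
1-2\,\PROB\{B_v\ne B_0\}=\EXP[B_0B_v]=\EXP\,\theta^{d(0,v)}.
\end{equation}
Since $|\theta|\le1$, we also have, for every integer $h\ge0$,
\begin{equation}\label{eq:bern}
\theta^h=1-(1-\theta)\sum_{j=0}^{h-1}\theta^j\ge1-2qh.
\end{equation}

We start with three observations from \cite{ADLV}. There, the first one serves to prove a lower bound. Here it will also drive the upper bounds.

\begin{proposition}\label{prop:sym}
Exchanging the labels $0$ and $1$ preserves the joint law of the tree and its bits. In both problems, $R^*(q)\ge q/2$. In reconstruction from leaf bits, $R^*(1/2)=1/2$.
\end{proposition}

\begin{proof}
The tree $T_n$ is uniform among the trees in which every $i\ge1$ has exactly one smaller neighbor, and the exchange preserves this class. Given the tree, the probability of a bit configuration depends only on the number of edges whose endpoints disagree. This proves the first claim. The exchange does not alter the observation, so every estimator satisfies
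\[
2\,\PROB\{\wh b\ne B_0\}=\PROB\{\wh b\ne B_0\}+\PROB\{\wh b\ne B_1\}\ge\PROB\{B_0\ne B_1\}=q.
\]
For $q=1/2$, the bits are independent and uniform given the tree. The leaf bits then say nothing about $B_0$ unless the root is a leaf, which has probability $\prod_{i=2}^n(1-1/i)=1/n$.
\end{proof}

\subsection{Main results}

We prove the two main theorems of Addario-Berry, Devroye, Lugosi, and Velona \cite[Theorems 1 and 2]{ADLV}. The first appears there for $R^*(q)$, with the weaker bounds $q$ and $13q$.

\begin{theorem}\label{thm:linear}
Let $n\ge1$ and $q\in[0,1]$. In the root-bit reconstruction problem,
\[
R^*(n,q)\le q-\frac{q^2}{2}.
\]
In reconstruction from leaf bits,
\[
R^*(n,q)\le(e+1)\,q.
\]
\end{theorem}

\begin{theorem}\label{thm:threshold}
The set of $q\in[0,1]$ with $R^*(q)<1/2$ equals
\begin{enumerate}
\item $[0,1)$ in the root-bit reconstruction problem;
\item $[0,1/2)\cup(1/2,1)$ in reconstruction from leaf bits.
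\end{enumerate}
\end{theorem}

Proposition~\ref{prop:sym} disposes of the excluded values of $q$. Since $q-q^2/2=\frac12-\frac12(1-q)^2$, part~1 of Theorem~\ref{thm:threshold} follows from Theorem~\ref{thm:linear}.

Section~\ref{sec:centroid} proves Theorem~\ref{thm:linear} by analyzing the centroid rule. Section~\ref{sec:small} proves part~2 of Theorem~\ref{thm:threshold} by simulating that rule from the leaves. No result from the literature is needed in either proof.

\subsection{Related work}

Broadcasting on a tree with a known root is treated by Evans, Kenyon, Peres, and Schulman \cite{EKPS}. The present problem comes from \cite{ADLV}. The linear bounds of that paper rest on Moon's formula \cite{Moon} for the mean depth of the centroid, and on second-moment and Chernoff bounds that place a leaf near the root. For $q>1/2$ it builds a separate estimator, which waits for the rare event that the tree is organized around a balanced complete $r$-ary subtree with no symmetries. The analysis uses the root likelihood of Bubeck, Devroye, and Lugosi \cite{BDL}, Dirichlet limits of P\'olya urns, and Poisson approximation of cycle counts.

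From \cite{ADLV} we keep Proposition~\ref{prop:sym}, the centroid rule, its analysis through \eqref{eq:corr} and the triangle inequality, and the idea of reading a leaf near a central vertex on a good event while guessing otherwise. What we add is the factorization \eqref{eq:key}, which shows that the centroid already works for $q>1/2$, and the reduction in Section~\ref{sec:small}.

The encoding of recursive trees by permutations is classical; see Stanley \cite[Section~1.5]{Stanley}. Counting subtrees through windows of a random permutation goes back to Devroye \cite{Devroye}; see also Holmgren and Janson \cite{HJ}. The bound \eqref{eq:depth} that we get this way is essentially Moon's. Finer results on the centroid are due to Haigh \cite{Haigh} and Durant and Wagner \cite{DW}. For distances to the nearest leaf, see Devroye and Janson \cite{DJ}.

Later work on the problem has concentrated on the majority vote. See Briend, Devroye, and Lugosi \cite{BrDL} and Althaus, Hartung, and Steiner \cite{AHS}. Kardas, Shneer, and Wachtel \cite{KSW} use martingales to bound its asymptotic error by $8q$ when all bits are seen. The majority vote breaks down at $q=1/4$, so it cannot yield Theorem~\ref{thm:threshold}. We do not revisit the results of \cite{ADLV} on that rule or on preferential attachment.

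\section{The centroid rule -- proof of Theorem \ref{thm:linear}}\label{sec:centroid}

The \emph{branches} at a vertex are the components left when it is deleted. A \emph{centroid} is a vertex whose branches all have at most $N/2$ vertices. One exists: take a vertex minimizing the sum of distances to all vertices, since a step into a branch larger than $N/2$ would lower that sum. Let $v^*$ be a uniformly chosen centroid and put $D=d(0,v^*)$. The \emph{centroid rule} outputs $B_{v^*}$ or, if only leaf bits are seen, the bit of a leaf nearest to $v^*$.

\subsection{The tree as a permutation}

Start with the list $(0)$. For $i=1,\dots,n$, insert $i$ immediately to the right of $p_i$. Call the final list $(\sigma_0,\sigma_1,\dots,\sigma_n)$, so that $\sigma_0=0$. Each $i$ enters one of $i$ slots uniformly and independently, so $(\sigma_1,\dots,\sigma_n)$ is a uniform random permutation.

We count every vertex among its own descendants. Let $M_k$ be the number of vertices, root included, with at least $k$ descendants.

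\begin{lemma}\label{lem:perm}
The descendants of $\sigma_i$ are $\sigma_i$ and the maximal run of larger entries immediately following it. Thus $\sigma_i$ has at least $k$ descendants if and only if
\begin{equation}\label{eq:window}
i\le N-k\quad\text{and}\quad\sigma_i=\min(\sigma_i,\dots,\sigma_{i+k-1}).
\end{equation}
Moreover, $\EXP M_k=N/k$ for $1\le k\le N$.
\end{lemma}

\begin{proof}
Call $v$, together with the run of larger entries following it, the block of $v$. A new vertex exceeds all existing entries. Its insertion therefore cuts no block, and it joins the block of $v$ exactly when its parent lies in that block. The descendants of $v$ grow by the same rule, so the two sets agree.

For each $i\in\{1,\dots,N-k\}$, the event \eqref{eq:window} has probability $1/k$. Adding the root gives $\EXP M_k=1+(N-k)/k$.
\end{proof}

\subsection{The bit value of the centroid}

Put $m=\lceil N/2\rceil$. The non-descendants of $v^*$, if any, form one branch at $v^*$, so $v^*$ has at least $m$ descendants. The same then holds for all $D+1$ vertices on the path from $0$ to $v^*$. Therefore
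\begin{equation}\label{eq:depth}
\EXP D\le\EXP M_m-1\le1.
\end{equation}

The main step is to measure distance from the first edge instead of from the root. Let
\[
H=\min\{d(0,v^*),\,d(1,v^*)\}.
\]
Vertices $0$ and $1$ are adjacent in a tree, so their distances to $v^*$ are $H$ and $H+1$ in some order. By Proposition~\ref{prop:sym}, both distances have the law of $D$. Hence, for every function $f$,
\[
\EXP f(D)=\tfrac12\,\EXP\bigl[f(H)+f(H+1)\bigr].
\]
The choice $f(x)=x$ gives $\EXP H=\EXP D-1/2\le1/2$. The choice $f(x)=\theta^x$, together with \eqref{eq:bern}, gives
\begin{equation}\label{eq:key}
\EXP\,\theta^D=\frac{1+\theta}{2}\,\EXP\,\theta^H\ge(1-q)(1-2q\,\EXP H)\ge(1-q)^2
\end{equation}
for all $q\in[0,1]$. By \eqref{eq:corr}, $\PROB\{B_{v^*}\ne B_0\}\le q-q^2/2$. This is the first bound of Theorem~\ref{thm:linear}.

\subsection{Centroid rule from leaf bits}

Let $J$ be the largest $j\in\{1,\dots,n\}$ with $\sigma_1<\dots<\sigma_j$. Then $\PROB\{J\ge j\}=1/j!$ for $1\le j\le n$, so $\EXP J\le e-1$. By Lemma~\ref{lem:perm}, $\sigma_J$ is a leaf. Its ancestors precede it in the list, so $d(0,\sigma_J)\le J$.

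If $v^\circ$ is a leaf nearest to $v^*$, then
\[
d(0,v^\circ)\le D+d(v^*,\sigma_J)\le2D+J,
\]
and so $\EXP\,d(0,v^\circ)\le e+1$. Now \eqref{eq:corr} and \eqref{eq:bern} give $\PROB\{B_{v^\circ}\ne B_0\}\le(e+1)q$. This completes the proof of Theorem~\ref{thm:linear}.\qed

\section{Small branches -- proof of Theorem \ref{thm:threshold}}\label{sec:small}

It remains to beat random guessing from the leaf bits when $q\notin\{1/2,1\}$. We use them to imitate the bit $B_{v^*}$ passed through $k$ further flips, for a fixed even $k$. This multiplies the correlation \eqref{eq:key} by the positive constant $\theta^k$.

Fix an even integer $k>2/(1-q)^2$ and let $n\ge2k$. Call a branch at $v^*$ \emph{small} if it has fewer than $k$ vertices. Let $A$ be the event that there is a small branch, and let $F\subseteq A$ be the event that the root lies in one. Lemma~\ref{lem:small} below shows that $A^c$ and $F$ are unlikely.

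\begin{proof}[Proof of Theorem \ref{thm:threshold}, part 2]
On $A^c$, let $\wh b$ be a fair coin. On $A$, pick a small branch and a vertex $\ell$ of it farthest from $v^*$. Then $\ell$ is a leaf of $T_n$, and $L=d(v^*,\ell)<k$. Output
\[
\wh b=B_\ell\,Z_1'\cdots Z_{k-L}',
\]
where the $Z_j'$ are fresh independent copies of $Z_1$. This rule needs only the unlabeled tree and one leaf bit.

Let $X$ be the conditional expectation of $\wh bB_0$ given the tree and the chosen vertices. Then $X=0$ on $A^c$, and $X=\theta^{d(0,\ell)+k-L}$ on $A$. On $A\setminus F$, the path from $0$ to $\ell$ contains $v^*$, so $d(0,\ell)=D+L$ and $X=\theta^{D+k}$. The difference $|X-\theta^{D+k}|$ is at most $\theta^k$ on $A^c$ and at most $2$ on $F$. By \eqref{eq:key} and Lemma~\ref{lem:small},
\begin{align*}
\EXP[\wh bB_0]&\ge\theta^k\,\EXP\,\theta^D-\theta^k\,\PROB\{A^c\}-2\,\PROB\{F\}\\
&\ge\theta^k\Bigl((1-q)^2-\frac2k\Bigr)-\frac{2k}{N-k}.
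\end{align*}
Since $\PROB\{\wh b\ne B_0\}=(1-\EXP[\wh bB_0])/2$, letting $n\to\infty$ yields
\[
R^*(q)\le\frac12-\frac{(1-2q)^k}{2}\Bigl((1-q)^2-\frac2k\Bigr)<\frac12.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:small}
For $n\ge2k$, we have $\PROB\{A^c\}\le2/k$ and $\PROB\{F\}\le k/(N-k)$.
\end{lemma}

\begin{proof}
Note that $m=\lceil N/2\rceil\ge k+1$. For $0\le i\le N-m$, let $E_i$ be the event that $\sigma_i$ has at least $m$ descendants. By \eqref{eq:window}, $E_i$ says that $\sigma_i$ is smaller than the next $m-1$ entries. Given $E_i$, the relative order of those entries is still uniform. By \eqref{eq:window} again, $\sigma_{i+1}$ then has at least $k$ descendants with conditional probability $1/k$.

Suppose that $v^*=\sigma_i$. Then $E_i$ holds, and $\sigma_{i+1}$ is a descendant of $v^*$. It is in fact a child, because parents precede their children in the list. Its descendants thus form a branch at $v^*$, and on $A^c$ there are at least $k$ of them. A union bound over $i$ gives
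\[
\PROB\{A^c\}\le\sum_{i=0}^{N-m}\frac{\PROB\{E_i\}}{k}=\frac{\EXP M_m}{k}\le\frac2k.
\]

On $F$, the centroid is a non-root vertex with more than $N-k$ descendants. Hence
\[
\PROB\{F\}\le\EXP M_{N-k}-1=\frac{k}{N-k}.\qedhere
\]
\end{proof}

\end{document}
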